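# SCOREFEDZO: THE OPTIMAL STEP RULE FOR FEDERATED ZEROTH-ORDER OPTIMIZATION WITH SUBLINEAR SERVER MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated zeroth-order optimization, the server turns a few noisy scalars into a step inside a random subspace. Schedules, surrogate line searches and uncertainty-aware tests have all been proposed for this decision. We determine the best possible rule for high-dimensional quadratic objectives with any finite spectrum and any additive response noise that has a density. The rule, ScoreFedZO, multiplies a preset schedule by the posterior mean of the global slope. It uses no memory, and its final loss is the value of an explicit control problem. We prove that no server with $o(d)$ bits of memory attains a smaller limiting loss, where $d$ is the model dimension. This holds even if the server knows the Hessian, can regenerate every past subspace, and has its memory rewritten in each round by an adviser who knows the minimizer. Under Gaussian client heterogeneity, no line search or certification test in this class improves on a preset schedule. When clients differ in their degree of heterogeneity, reacting to their responses helps strictly. Memory of order $d$ can break the bound.

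## 1 INTRODUCTION

Zeroth-order (ZO) methods make federated training possible with forward passes and scalar messages (Fang et al., 2022; Malladi et al., 2023; Li et al., 2024). Each round uses a random subspace generated from a shared seed. Clients report how their losses change in that subspace, and the server answers with a step inside it. The server needs no model-sized optimizer state.

How should it choose the step? Anonymous (2027) propose SurrFedZO, which runs a line search on a fitted surrogate, and ProbFedZO, which also requires the predicted decrease to exceed the uncertainty from client sampling. Their motivation is that a preset schedule ignores the current responses. Their guarantees concern the decrease made by accepted steps. They do not say whether reacting to the responses beats a good schedule, or what the best reaction is.

These questions require a lower bound against all step rules. A rule may be discontinuous, take rare enormous steps, compare the new subspace with old ones, or store information in the model itself. Such a rule need not have any high-dimensional limit, so the usual scaling-limit analyses do not apply.

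Our contributions are as follows.

- **The optimal rule:** We identify the smallest achievable limiting loss on quadratic objectives and give a memoryless rule that attains it (Theorem 1(i)). Client sampling enters through one scalar function, an inverse Fisher information.
- **An exact lower bound up to linear memory:** Improving on this loss by any fixed amount requires $\Omega(d)$ bits of server memory (Theorem 1(ii)). No regularity or symmetry of the rule is assumed. The order $d$ is sharp (Proposition 1).
- **When adaptation helps:** For Gaussian clients with random scales, scheduled averaging is optimal exactly when the scale is constant (Corollary 1). As the noise vanishes, a constant step attains the optimal exponential rate, so acceleration requires linear memory (Corollary 2).

## 2 RELATED WORKS

**Step sizes in zeroth-order optimization.** Random-direction methods have been analyzed with fixed steps, momentum and line search (Nesterov & Spokoiny, 2017; Stich et al., 2013). Lower bounds on quadratics are known for success-based step adaptation (Jägersküpper, 2006; Morinaga et al., 2021) and for all constant steps (arXiv:2612.24408). These concern particular families of rules and hold up to constant factors at best. Wu et al. (2026) study the oracle complexity of ZO optimization without a memory constraint. Dbouk et al. (2026) report that coordinate-wise adaptivity does not improve on tuned ZO-SGD.

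**Optimal rules in high dimension.** The form of our rule has precedents in the statistical physics of online learning. Kinouchi & Caticha (1992) optimize the modulation of an update, and Saad & Rattray (1997) optimize schedules, both within prescribed limiting dynamics. Collins-Woodfin et al. (2024) derive such dynamics rigorously for adaptive learning rates that are regular and concentrate. Celentano et al. (2020) prove that Bayesian denoising is optimal among general first-order methods run for a fixed number of iterations. Our main contribution is a converse over order $d$ rounds, for a class defined by its memory.

**Memory lower bounds.** Sharan et al. (2019) and Marsden et al. (2022) show that optimal sample or query complexity can require superlinear memory. They charge for all storage. Here the model is stored for free at infinite precision, and only the additional state is counted. Our decoupling lemma adapts the near-orthogonality idea of statistical-query bounds (Blum et al., 1994). We combine it with an induction over independent runs that share their subspaces.

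## 3 THE SERVER MODEL

### 3.1 Setup and Notation

Fix $\lambda_1,\dots,\lambda_J>0$ and weights $\nu_j>0$ that sum to one. Let $P_1,\dots,P_J$ be orthogonal projections that sum to $I_d$, with $|\operatorname{rank}P_j-\nu_jd|\le1$. The global objective is

$$F(w)=\tfrac12(w-w^\star)^\top H(w-w^\star),\qquad H=\sum_j\lambda_jP_j .$$

Write $e_t=w_t-w^\star$. The minimizer is random, with $e_0\sim N(0,I_d/d)$.

Round $t$ uses an independent, uniformly random $d\times r$ matrix $V_t$ with $V_t^\top V_t=dI_r$. The server chooses $z_t\in\mathbb R^r$, and

$$w_{t+1}=w_t+V_tz_t/d .$$

There are $T=\lfloor\tau d/r\rfloor$ rounds, and $u_t=rt/d$ is rescaled time.

### 3.2 Client responses

Each round samples $m$ clients. The global slope is $s_t=V_t^\top He_t$, and the server observes

$$Y_t=s_t\oplus\xi_t:=(s_t+\xi_{t,1},\dots,s_t+\xi_{t,m}).$$

**Assumption 1** (Response noise). The vectors $\xi_t\in(\mathbb R^r)^m$ are i.i.d., independent of $e_0$ and the subspaces, and have a density $\varphi$ that does not depend on $d$.

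No moments are required. The main example is a large population in which each round meets fresh clients with

$$F_i(w)=F(w)+\langle h_i,w-w^\star\rangle,\qquad h_i\mid\sigma_i\sim N(0,\sigma_i^2I_d/d), \tag{1}$$

where the scales $\sigma_i>0$ are i.i.d. A probe at $z$ returns

$$F_i(w_t+V_tz)-F_i(w_t)=\langle z,\,s_t+V_t^\top h_i\rangle+\tfrac12z^\top V_t^\top HV_tz .$$

Given $V_t$ and $\sigma_i$, the vector $V_t^\top h_i$ is $N(0,\sigma_i^2I_r)$, so Assumption 1 holds. A server that knows $H$, $V_t$ and $Y_t$ can reproduce the answers to any number of probes. Conversely, $2r$ probes per client determine $Y_t$. Full participation with an arbitrarily small uplink noise is another example.

### 3.3 Servers with bounded memory

**Definition 1** ($M$-bit server). An $M$-bit server chooses

$$z_t=\Phi_t(\mu_t,V_0,\dots,V_t,Y_t).$$

Here $\Phi_t$ is any measurable map, and the memory $\mu_t\in\{0,1\}^M$ is any measurable function of $e_0$ and $(V_i,\xi_i)_{i<t}$. Both may depend on $H$, $\varphi$ and independent randomness.

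The memory may therefore be written by someone who knows $w^\star$. SurrFedZO and ProbFedZO are $0$-bit servers for every choice of kernel, probe radius and threshold.

**Conventions.** The spectrum, $r$, $m$, $\varphi$ and $\tau$ are fixed as $d\to\infty$. Constants may depend on them unless stated otherwise.

## 4 SCOREFEDZO: A SCHEDULE TIMES A SCORE

### 4.1 The score

For $Q>0$, let $s\sim N(0,QI_r)$ and $Y=s\oplus\xi$, with $\xi\sim\varphi$ independent of $s$. Define

$$\psi_Q(Y)=\frac{\mathbb E[s\mid Y]}{Q},\qquad \mathcal N(Q)=\frac{r}{\mathbb E|\psi_Q(Y)|^2}.$$

The function $\psi_Q$ is the score for a common shift of the responses, and $1/\mathcal N(Q)$ is its Fisher information per coordinate.

### 4.2 The schedule

A schedule is a real function $a$ on $[0,\tau]$ that is constant on each of finitely many intervals. For $\rho\in(0,\infty)^J$, put

$$Q(\rho)=\sum_j\lambda_j^2\rho_j,\qquad \mathcal L(\rho)=\tfrac12\sum_j\lambda_j\rho_j .$$

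Consider the system

$$\dot\rho_j=b_j(\rho,a):=-2a\lambda_j\rho_j+\nu_ja^2\,\mathcal N(Q(\rho)), \tag{2}$$

in which $\rho_j$ represents $\|P_je_t\|^2$. Starting from $\rho(0)=\nu$, define

$$\mathcal V(\tau)=\inf_a\mathcal L(\rho(\tau)).$$

**Algorithm 1** ScoreFedZO at round $t$.

**Require:** a schedule $a$ and the corresponding solution $\rho$ of (2), computed in advance.

1. Broadcast $V_t$ and collect $Y_t$.
2. Set $Q\leftarrow Q(\rho(u_t))$.
3. Set $z_t\leftarrow-a(u_t)\,\mathcal N(Q)\,\psi_Q(Y_t)$.
4. Set $w_{t+1}\leftarrow w_t+V_tz_t/d$.

## 5 THEORETICAL GUARANTEES

### 5.1 Optimality

**Theorem 1** (The optimal loss). *Let Assumption 1 hold and fix $\varepsilon>0$.*

*(i) There is a schedule for which ScoreFedZO satisfies $F(w_T)\le\mathcal V(\tau)+\varepsilon$ with probability tending to one.*

*(ii) There are $c>0$ and $d_0$ such that, for $d\ge d_0$, every $M$-bit server with $M\le cd$ satisfies*

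$$\Pr\Big(\min_{t\le T}F(w_t)\le\mathcal V(\tau)-\varepsilon\Big)\le e^{-cd}.$$

The proof of (ii) measures the error relative to a moving reference path. To outperform (2), the server must use the orientation of this relative error. With little memory it can do so only on a set where two independent runs are likely to be correlated. The second run then supplies a better reference path. An induction over all reference paths shows that this improvement cannot continue.

### 5.2 When reacting to the responses helps

In model (1), assume $\mathbb E\sigma_i^4<\infty$ and put $\varsigma^2=\mathbb E\sigma_i^2/m$. Scheduled averaging takes $z_t=-a(u_t)\bar Y_t$, where $\bar Y_t$ is the mean response. Its limit is (2) with $\mathcal N(Q)$ replaced by $Q+\varsigma^2$. Let $\mathcal V_{\rm avg}(\tau)$ be the corresponding optimal value.

**Corollary 1** (The value of adaptation). *If $\sigma_i$ is constant, ScoreFedZO is scheduled averaging and $\mathcal V=\mathcal V_{\rm avg}$. Otherwise $\mathcal V(\tau)<\mathcal V_{\rm avg}(\tau)$ for every $\tau>0$.*

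In the first case, neither a surrogate Hessian nor a certification test lowers the limiting loss below that of the best schedule. In the second, disagreement among clients is informative, and the posterior mean extracts all of its value.

### 5.3 Acceleration requires linear memory

Put $\bar\lambda=\sum_j\nu_j\lambda_j$ and

$$S(\omega)=\sum_j\frac{\nu_j\lambda_j^2}{\lambda_j-\omega},\qquad \gamma=\max_{0<\omega<\lambda_{\min}}\frac{4\omega}{S(\omega)}\le\frac{4\lambda_{\min}}{\bar\lambda}.$$

In the next two statements, $C$ depends only on the spectrum.

**Corollary 2** (The optimal exponent). *For every noise law, $\mathcal V(\tau)\ge C^{-1}e^{-\gamma\tau}$. In model (1), averaging with a constant step has limiting loss at most $C(e^{-\gamma\tau}+\varsigma^2)$.*

With $o(d)$ bits, reaching a small fixed loss $\alpha$ therefore takes $\Omega\big(\frac{\operatorname{tr}H}{r\lambda_{\min}}\log\frac1\alpha\big)$ rounds.

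**Proposition 1** (Linear memory breaks the bound). *In model (1) with constant $\sigma_i$, a server that stores $O(d)$ bits of rounded responses achieves $\mathbb EF(w_T)\le C(e^{-\tau/2}+\varsigma^2)$ for large $d$.*

If $\bar\lambda>8\lambda_{\min}$, then $\gamma<1/2$. This server then beats $\mathcal V(\tau)$ by an arbitrarily large factor for large $\tau$ and small $\varsigma$.

## 6 CONCLUSION

On high-dimensional quadratics, a server with sublinear memory can do no better than denoise the current responses and follow a preset schedule.

The result assumes finitely many eigenvalues, fresh additive noise with a density, and steps inside the current subspace. The constant $c$ is not explicit. The optimal schedule depends on the spectrum and the noise law, so line search may still be useful for tuning. Non-quadratic objectives and the exact trade-off at memory proportional to $d$ remain open.

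## A GUIDE TO THE APPENDIX

Appendix B collects preliminaries and proves Theorem 1(i). Appendix C analyzes one round of an arbitrary rule. Appendix D proves Theorem 1(ii), and Appendix E proves the remaining statements.

## B PRELIMINARIES AND ACHIEVABILITY

### B.1 Random subspaces

We use two standard facts about a matrix $V$ distributed as $V_t$.

**(F1)** Fix $k$ and orthonormal vectors $x_1,\dots,x_k$. The matrix $A$ with rows $x_i^\top V$ has density proportional to $\det(I-A^\top A/d)^{(d-k-r-1)/2}$ on $A^\top A\preceq dI$ (Eaton, 1989). Hence its ratio to the standard Gaussian density is bounded uniformly in large $d$ and tends to one pointwise.

**(F2)** Put $G_j=V^\top P_jV/d$. By concentration on the sphere, $\Pr(\|G_j-\nu_jI\|>\iota)\le e^{-\Omega(d)}$ for each fixed $\iota>0$.

### B.2 The control problem

**Lemma 1** (The noise function). *$\mathcal N$ is nondecreasing and locally Lipschitz, and $Q\le\mathcal N(Q)\le C(1+Q)$.*

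*Proof.* Put $g(Q)=\mathbb E|\mathbb E[s\mid Y]|^2=rQ^2/\mathcal N(Q)$. The lower bound follows from $g(Q)\le rQ$.

Monotonicity is the usual data-processing argument. For $Q'>Q$, take an independent $s''\sim N(0,(Q'-Q)I)$ and let $Y'=(s+s'')\oplus\xi$. Compute $\mathbb E[s\mid Y']$ by conditioning first on $(s+s'',\xi)$, and again by conditioning first on $(Y,s'')$. The two results give $\psi_{Q'}(Y')=\mathbb E[\psi_Q(Y)\mid Y']$. Jensen's inequality yields $\mathcal N(Q')\ge\mathcal N(Q)$.

For large $Q$, dominated convergence gives $\sqrt{g(Q)}\ge\mathbb E\langle s,Y_1/|Y_1|\rangle\ge c\sqrt Q$, where $Y_1$ is the first response. With monotonicity, this proves the upper bound.

Finally, $g(Q)=\sup_f\mathbb E[2\langle f(Y),s\rangle-|f(Y)|^2]$. The maximizer $\mathbb E[s\mid Y]$ has all moments bounded by those of $s$. For nearby $Q'$, the likelihood ratio of $N(0,Q'I)$ to $N(0,QI)$ is $1+O(|Q'-Q|)$ in $L^2$. Reusing the maximizer gives $g(Q')\ge g(Q)-C|Q'-Q|$, locally uniformly. Exchanging $Q$ and $Q'$ completes the proof. □

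Let $W(u,\rho)$ be the infimum of the loss at time $\tau$ over solutions of (2) started from $\rho$ at time $u$. Thus $\mathcal V:=\mathcal V(\tau)=W(0,\nu)$.

**Lemma 2** (The value function).

*(a) $W(u,\rho(u))$ is nondecreasing along every solution. In particular, $W$ is nondecreasing in $u$ and $W\le\mathcal L$.*

*(b) $W(u,\rho)\ge\frac12\sum_j\lambda_j\rho_je^{-\tau/\nu_j}$.*

*(c) $W$ is nondecreasing in $\rho$. On each box $[1/\Lambda,\Lambda]^J$, uniformly in $u$, it is Lipschitz in $\rho$ and satisfies $W(u,\rho')-W(u,\rho)\ge c\|\rho'-\rho\|_1$ whenever $\rho'\ge\rho$.*

*Proof.* Since $\mathcal N(Q(\rho))\ge\lambda_j^2\rho_j$,

$$\frac{d}{du}\log\rho_j\ge-2a\lambda_j+\nu_j\lambda_j^2a^2\ge\max\Big\{-\frac1{\nu_j},\ \frac{\nu_j\lambda_j^2a^2}2-\frac2{\nu_j}\Big\}. \tag{3}$$

Together with the linear growth of $\mathcal N$, this shows that solutions exist and stay positive. It also proves (b). Part (a) follows by concatenating schedules and by taking $a=0$.

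Starting from a box, (3) shows that every schedule at least as good as $a=0$ has $\int a^2\le C$. We may restrict the infimum to this class, whose trajectories stay in a larger box. The difference $x$ of two solutions with the same schedule satisfies

$$\dot x_j=-2a\lambda_jx_j+\nu_ja^2\beta(u)\sum_k\lambda_k^2x_k, \tag{4}$$

where $\beta\ge0$ is a difference quotient of $\mathcal N$. The off-diagonal coefficients are nonnegative, so (4) preserves $x\ge0$. This gives monotonicity.

In the restricted class $\beta$ is bounded, and Gronwall's inequality gives the Lipschitz bound. If $x(u)\ge0$, then $x_j(\tau)\ge x_j(u)e^{-2\lambda_j\int|a|}\ge cx_j(u)$, which gives the last claim. □

### B.3 Proof of Theorem 1(i)

Choose a schedule with $\mathcal L(\rho(\tau))<\mathcal V+\varepsilon$. Put $R_{t,j}=\|P_je_t\|^2$ and $A_j=V_t^\top P_je_t$. Then $s_t=\sum_j\lambda_jA_j$ and

$$d(R_{t+1,j}-R_{t,j})=2\langle z_t,A_j\rangle+z_t^\top G_jz_t. \tag{5}$$

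Call the law under which the $A_j\sim N(0,\rho_jI_r)$ are independent the *Gaussian model at $\rho$*. In this model, with $Q=Q(\rho)$, we have $\mathbb E[A_j\mid s]=\lambda_j\rho_js/Q$. Therefore

$$\mathbb E[A_j\mid Y]=\lambda_j\rho_j\psi_Q(Y). \tag{6}$$

In the Gaussian model at $\rho(u_t)$, the step of Algorithm 1 has bounded moments of every order. By (6), $2\langle z_t,A_j\rangle+\nu_j|z_t|^2$ has mean $rb_j(\rho(u_t),a(u_t))$.

Stop when $\|R_t-\rho(u_t)\|$ first exceeds a small constant. Before then, (F1) shows that the conditional law of $A$ has likelihood ratio $1+O(\|R_t-\rho(u_t)\|)+o(1)$ in $L^2$ relative to this model. By (F2), the increment (5) therefore has bounded conditional variance and conditional mean

$$rb_j(\rho(u_t),a(u_t))+O(\|R_t-\rho(u_t)\|)+o(1).$$

Since $R_0\to\nu$ in probability, Doob's and Gronwall's inequalities give $\max_{t\le T}\|R_t-\rho(u_t)\|\to0$ in probability. Finally, $F(w_T)=\mathcal L(R_T)$. □

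The same argument gives the stated limit for scheduled averaging, since $\mathbb E\langle\bar Y,A_j\rangle=r\lambda_j\rho_j$ and $\mathbb E|\bar Y|^2=r(Q+\varsigma^2)$.

## C ONE ROUND OF AN ARBITRARY RULE

Fix $\Lambda\ge1$. For $y\in\mathbb R^d$, write

$$y_j=P_jy,\qquad \rho_j=\|y_j\|^2,\qquad A_j=V^\top y_j,\qquad Y=V^\top Hy\oplus\xi .$$

Let $\mathcal K$ be the set of $y$ with $\rho\in[1/\Lambda,\Lambda]^J$. Two points *$\delta$-overlap* if $|\langle y_j,y_j'\rangle|\ge\delta$ for some $j$. Expectations in this section are taken at fixed $y$.

### C.1 Decoupling the subspace from the responses

For measurable maps $f_j(V,Y)\in\mathbb R^r$, put

$$q_j(V,Y,A)=2\langle f_j(V,Y),A_j\rangle+\nu_j|f_j(V,Y)|^2 .$$

Let $V'$ be an independent copy of $V$.

**Lemma 3** (Decoupling). *For all $Z,\vartheta>0$ there are $n$ and $\delta\in(0,\frac12]$ with the following property for all large $d$. Given any maps with $|f_j|\le Z$, define*

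$$E=\big\{y\in\mathcal K:\ |\mathbb Eq_j(V,Y,A)-\mathbb Eq_j(V',Y,A)|>\vartheta\text{ for some }j\big\}.$$

*Then among any $n$ points of $E$, two $\delta$-overlap.*

*Proof. Step 1: a limiting configuration.* Suppose the claim fails. For every $k\ge2$ there are then a dimension $d_k\ge k$, maps $f_j$, and $k$ points of $E$ no two of which $(1/k)$-overlap.

By the pigeonhole principle, we can retain a number of these points tending to infinity that share the index $j$ and the sign of the discrepancy, and whose profiles $\rho$ lie in a set of vanishing diameter. Along a subsequence, $j$ is fixed and the profiles converge to one vector $\rho$.

Fix $n$ and take $n$ retained points. The Gram matrix of their $nJ$ components converges to a diagonal matrix. By (F1), their projections $A^1,\dots,A^n$ converge jointly in law to independent copies of the Gaussian model at $\rho$.

*Step 2: a bound that does not involve the maps.* Define a function of $\Upsilon\in(\mathbb R^r)^m$ by

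$$X(A)(\Upsilon)=\varphi\Big(\big(-\textstyle\sum_l\lambda_lA_l\big)\oplus\Upsilon\Big)\,(1,A_j).$$

Translation is continuous in $L^1$. Hence $X$ is a continuous map into $L^1(\mathbb R^{rm};\mathbb R^{1+r})$, and $\|X(A)\|_1\le1+|A_j|$.

Put $g=(\nu_j|f_j|^2,2f_j)$. The discrepancy at $y$ equals

$$\mathbb E\int\big\langle g(V,\Upsilon),\ (X(A)-\mathbb EX(A))(\Upsilon)\big\rangle\,d\Upsilon .$$

Averaging over the $n$ points gives

$$\vartheta\le(Z^2+2Z)\ \mathbb E\Big\|\frac1n\sum_{i=1}^n\big(X(A^i)-\mathbb EX(A^i)\big)\Big\|_1 .$$

*Step 3: the limit.* The $A^i$ have bounded second moments. By Skorokhod representation and uniform integrability, the last inequality passes to the i.i.d. Gaussian limit, for every $n$. But averages of centered, integrable i.i.d. elements of a separable Banach space tend to zero in mean (Ledoux & Talagrand, 1991, Chapter 7). This is a contradiction. □

### C.2 One scalar step bounds all eigenspaces

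A *move* is a family of measurable maps $\zeta_j(V,Y)\in\mathbb R^r$ whose differences $\zeta_j-\zeta_k$ depend only on $V$. It sends $y_j$ to $y_j^+=y_j+P_jV\zeta_j/d$, so that

$$\Delta_j:=d\big(\|y_j^+\|^2-\|y_j\|^2\big)=2\langle\zeta_j,A_j\rangle+\zeta_j^\top G_j\zeta_j .$$

Completing the square shows that

$$\Delta_j\ge-2|A_j|^2/\nu_j\qquad\text{whenever }G_j\succeq\nu_jI/2. \tag{7}$$

**Lemma 4** (Drift comparison). *There is $\bar a=\bar a(\Lambda)$ such that, for each $\theta>0$, there are $n$, $\delta\in(0,\frac12]$ and $\iota_0,C_\theta>0$ with the following property for large $d$. Every move has an* exploitable set *$E\subset\mathcal K$ such that:*

*(a) Among any $n$ points of $E$, two $\delta$-overlap.*

*(b) For $y\in\mathcal K$ there are variables $\widetilde\Delta_j$ with $|\widetilde\Delta_j|\le C_\theta(1+|A_j|^2)$, and $\Delta_j\ge\widetilde\Delta_j$ whenever $\|G_j-\nu_jI\|\le\iota_0$.*

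*(c) For $y\in\mathcal K\setminus E$ there is one $a\in[-\bar a,\bar a]$ with $\mathbb E\widetilde\Delta_j\ge rb_j(\rho,a)-\theta$ for all $j$.*

*Proof. Step 1: clipping.* Put $\vartheta=\theta/5$. Let $f_j$ be the projection of $\zeta_j$ onto the ball of radius $Z$, where $Z$ is chosen below. Lemma 3 supplies $E$ and (a).

Take $\iota_0=\min\{\vartheta/Z^2,\min_j\nu_j/2\}$ and

$$\widetilde\Delta_j=q_j(V,Y,A)-\vartheta-\frac{10}{\nu_j}|A_j|^2\,\mathbf 1\{|A_j|>\nu_jZ/2\}.$$

Suppose $\|G_j-\nu_jI\|\le\iota_0$. If $|A_j|\le\nu_jZ/2$, then $\Delta_j$, as a function of $\zeta_j$, increases along each ray beyond radius $Z$. Hence $\Delta_j\ge q_j-\vartheta$. Otherwise $q_j\le8|A_j|^2/\nu_j$, and (7) applies. This proves (b).

By (F1), the last term of $\widetilde\Delta_j$ has expectation at most $\vartheta$ in absolute value when $Z$ is large.

*Step 2: the decoupled model.* Let $y\in\mathcal K\setminus E$. Replacing the first argument of $q_j$ by $V'$ changes its mean by at most $\vartheta$. By (F1), replacing the law of $A$ by the Gaussian model at $\rho$ then costs at most another $\vartheta$ for large $d$. Call the resulting mean $v_j$. We have shown that $\mathbb E\widetilde\Delta_j\ge v_j-4\vartheta$.

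For the rest of the proof, work in this decoupled Gaussian model. Put $Q=Q(\rho)$ and

$$a_j=-\tfrac1r\,\mathbb E\langle f_j,\psi_Q\rangle,\qquad B_j=\mathbb E|f_j|^2 .$$

By (6), $v_j=-2r\lambda_j\rho_ja_j+\nu_jB_j$. Cauchy–Schwarz gives $B_j\ge ra_j^2\mathcal N(Q)$. Hence

$$v_j\ge rb_j(\rho,a_j),\qquad |a_j|\le C\sqrt{B_j},\qquad v_j\ge\nu_jB_j-C\sqrt{B_j}, \tag{8}$$

where $C$ does not depend on $Z$ or $\theta$.

*Step 3: a common step.* By (8), choose $B$ so that $B_j>B$ implies $v_j\ge0$. If every $B_j$ exceeds $B$, take $a=0$.

Otherwise choose $k$ with $B_k\le B$ and take $a=a_k$. Then $|a|\le\bar a:=C\sqrt B$. By (8), there is $B'\ge B$, independent of $Z$, such that $B_j>B'$ implies $v_j\ge rb_j(\rho,a)$.

It remains to treat indices with $B_j\le B'$. Let $f_{jk}$ be the projection of $\zeta_j-\zeta_k$ onto the ball of radius $2Z$. It depends only on $V'$, and $\mathbb E\psi_Q=0$. Therefore $\mathbb E\langle f_{jk},\psi_Q\rangle=0$.

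The difference $f_j-f_k-f_{jk}$ has norm at most $4Z$. It vanishes unless $|\zeta_j|>Z$ or $|\zeta_k|>Z$, an event of probability at most $2B'/Z^2$. Hölder's inequality gives

$$r|a_j-a|\le4Z\,(2B'/Z^2)^{3/4}\,\|\psi_Q\|_{L^4}=O(Z^{-1/2}).$$

For large $Z$, (8) now yields $v_j\ge rb_j(\rho,a)-\vartheta$. This proves (c). □

## D PROOF OF THE LOWER BOUND

All estimates below are uniform over servers. We may therefore condition on the server's own randomness and treat it as deterministic.

### D.1 Reference paths

Let $U$ be any random element independent of $(e_0,(V_t),(\xi_t))$. A *reference path* is a sequence $p_t\in\mathbb R^d$ such that $p_0$ is a function of $U$ and

$$P_j(p_{t+1}-p_t)=P_jV_tv_{t,j}/d,$$

where each $v_{t,j}\in\mathbb R^r$ is a function of $(U,V_0,\dots,V_t)$. The zero path is an example. Given a server and a reference path, put

$$y_t=e_t-p_t,\qquad R_{t,j}=\|P_jy_t\|^2,\qquad \Gamma_t=W(u_t,R_t)+\varepsilon u_t .$$

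For large $d$, all $R_{t,j}$ are positive almost surely. Indeed, $e_0$ has a density, and a fixed nonzero vector almost surely lies outside the range of $P_jV_t$.

Let $\mathcal G_t=\sigma(U,V_0,\dots,V_{t-1})$. Given $\mathcal G_t$ and a memory value $\mu$, the update of $y_t$ is the move

$$\zeta_j(V,Y)=\Phi_t\big(\mu,V_0,\dots,V_{t-1},V,\ V^\top Hp_t\oplus Y\big)-v_{t,j}(U,V_0,\dots,V_{t-1},V).$$

Write $E_t(\mu)$ for its exploitable set, with parameters $\Lambda$ and $\theta$ chosen below. This set is determined by $\mathcal G_t$ and $\mu$.

### D.2 A decrease requires an exploitable round

**Lemma 5** (Crossing a level). *One can choose $\Lambda$ and $\theta$, hence $n$ and $\delta$, and then $\eta\in(0,\varepsilon/5]$ and $c_0>0$, so that the following hold.*

*(a) If $\rho\in[1/\Lambda,\Lambda]^J$, lowering one coordinate by at least $\delta^2/\Lambda$ lowers $W(u,\rho)$ by at least $3\eta$.*

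*(b) For large $d$, every server and every reference path, the following holds with probability at least $1-e^{-c_0d}$. Whenever $\ell\le\mathcal V-5\eta$ and $\min_{t\le T}\Gamma_t\le\ell+\eta$, some $t<T$ satisfies*

$$\Gamma_t\le\ell+3\eta\qquad\text{and}\qquad y_t\in E_t(\mu_t).$$

*Proof. Step 1: bounds that hold for every rule.* Let $\iota\le\min_j\nu_j/4$ be a small constant, chosen last. Put $\chi_{t,j}=|V_t^\top P_jy_t|^2/R_{t,j}$. By (F1), the conditional expectation of $e^{\chi_{t,j}/4}$ given the past is bounded.

With probability $1-e^{-\Omega(d)}$, for all $j$ and $t<T$,

$$R_{0,j}\ge\nu_j-\iota,\qquad \|G_{t,j}-\nu_jI\|\le\iota,\qquad \chi_{t,j}\le\iota d,\qquad \sum_{t<T}\chi_{t,j}\le C_0d, \tag{9}$$

where $C_0$ does not depend on $\iota$. The first bound uses chi-square concentration and Anderson's (1955) inequality: translating a centered ball cannot increase its measure under a centered Gaussian law. The other bounds follow from (F2) and Chernoff's method.

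On (9), inequality (7) gives

$$R_{t+1,j}\ge R_{t,j}\Big(1-\frac{2\chi_{t,j}}{\nu_jd}\Big),\qquad\text{so}\qquad R_{t,j}\ge\frac{\nu_j}2e^{-4C_0/\nu_j}.$$

Lemma 2(b) bounds $R_t$ from above whenever $\Gamma_t\le\mathcal V$. We can thus fix $\Lambda$, independently of $\iota$, so that on (9) the condition $\Gamma_t\le\mathcal V$ implies $y_t\in\mathcal K$.

Moreover, $R_{t-1}\le(1+C\iota)R_t$. Lemma 2 then gives

$$\Gamma_0\ge\mathcal V-C\iota,\qquad \Gamma_{t-1}\le\Gamma_t+C\iota\quad\text{whenever }\Gamma_t\le\mathcal V. \tag{10}$$

*Step 2: martingale errors.* Apply Lemma 4 with a parameter $\theta$, and require $\iota\le\iota_0$. Define

$$N_{t,j}=\frac1d\sum_{i<t}\mathbf 1\{y_i\in\mathcal K\}\big(\widetilde\Delta_{i,j}-\mathbb E[\widetilde\Delta_{i,j}\mid\text{past}]\big).$$

By Lemma 4(b) and (F1), the summands have a uniformly bounded conditional exponential moment. The martingale Chernoff bound gives $\max_{t,j}|N_{t,j}|\le\iota$ with probability $1-e^{-\Omega(d)}$. Assume this event and (9) from now on.

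*Step 3: comparison with a schedule.* Suppose $\Gamma_t\le\mathcal V$ for $t_0\le t\le t_1$, and $y_t\notin E_t(\mu_t)$ for $t_0\le t<t_1$. Lemma 4 gives numbers $|a_t|\le\bar a$ such that

$$R_{t+1,j}-R_{t,j}\ge\frac{rb_j(R_t,a_t)-\theta}{d}+N_{t+1,j}-N_{t,j}.$$

Let $\rho$ solve (2) from $\rho(u_{t_0})=R_{t_0}$, with $a=a_t$ on $[u_t,u_{t+1})$. It stays in a box that does not depend on $\theta$ or $\iota$. Put

$$x_t=\rho(u_t)-R_t+N_t-N_{t_0},\qquad x_t^+=\max\{0,x_{t,1},\dots,x_{t,J}\}.$$

Since $\mathcal N$ is nondecreasing and locally Lipschitz, for large $d$,

$$x_{t+1,j}\le\Big(1-\frac{2ra_t\lambda_j}d\Big)x_{t,j}+\frac{Cr}d\big(x_t^++\iota+\theta\big).$$

The coefficient of $x_{t,j}$ is nonnegative, and $x_{t_0}=0$. The discrete Gronwall inequality gives $x_{t_1}^+\le C(\theta+\iota)(u_{t_1}-u_{t_0})$.

Apply Lemma 2(c) to the coordinatewise minimum of $R_{t_1}$ and $\rho(u_{t_1})$, and then apply Lemma 2(a). This yields

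$$W(u_{t_1},R_{t_1})\ge W(u_{t_0},R_{t_0})-C_1\theta(u_{t_1}-u_{t_0})-C_1\iota,$$

where $C_1$ does not depend on $\theta$ or $\iota$. Choose $\theta=\varepsilon/C_1$. Then

$$\Gamma_{t_1}\ge\Gamma_{t_0}-C_1\iota. \tag{11}$$

*Step 4: the remaining constants.* The choice of $\theta$ fixes $n$ and $\delta$. Lemma 2(c), on the box $[1/(2\Lambda),2\Lambda]^J$, supplies $\eta\le\varepsilon/5$ satisfying (a). Finally, choose $\iota$ so that the errors in (10) and (11) are less than $\eta$.

Suppose $\Gamma_{t_1}\le\ell+\eta$ with $\ell\le\mathcal V-5\eta$. By (10), $\Gamma_0>\ell+3\eta$. Let $t_0-1$ be the last time before $t_1$ at which $\Gamma$ exceeds $\ell+3\eta$. By (10) again, $\Gamma_{t_0}>\ell+2\eta$.

If no round in $[t_0,t_1)$ were exploitable, (11) would give $\Gamma_{t_1}>\ell+\eta$. This contradiction proves (b). □

### D.3 Proof of Theorem 1(ii)

Call a level $\ell$ *safe* if there are $c>0$ and $d_0$ such that

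$$\Pr\Big(\min_{t\le T}\Gamma_t\le\ell\Big)\le e^{-cd}$$

for all $d\ge d_0$, all servers with $M\le cd$, and **all reference paths**. Negative levels are safe because $\Gamma_t\ge0$.

Suppose $\ell\le\mathcal V-5\eta$ is safe with constant $c$. We show that $\ell+\eta$ is safe. Fix a server with $M\le cd/4$ and a reference path. For each $t<T$ and memory value $\mu$, consider the event

$$\mathcal B=\{\mu_t=\mu,\ \ \Gamma_t\le\ell+3\eta,\ \ y_t\in E_t(\mu)\}.$$

*Step 1: a second run.* Run the same server with the same subspaces on an independent copy $(e_0',\xi')$ of the initial error and the noise. Put $y_t'=e_t'-p_t$, and let $\mathcal B'$ be the corresponding event.

Given $\mathcal G_t$, the two runs up to time $t$ are independent and identically distributed. They also share the set $E_t(\mu)$.

Among $n$ independent draws from any law on this set, some pair $\delta$-overlaps by Lemma 4(a). Two draws therefore overlap with probability at least $n^{-2}$. Apply this to the conditional law of $y_t$ given $\mathcal G_t$ and $\mathcal B$. Jensen's inequality gives

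$$\Pr\big(\mathcal B\cap\mathcal B'\cap\{y_t,y_t'\ \delta\text{-overlap}\}\big)\ge n^{-2}\,\mathbb E\big[\Pr(\mathcal B\mid\mathcal G_t)^2\big]\ge n^{-2}\Pr(\mathcal B)^2. \tag{12}$$

*Step 2: an overlap improves the reference.* For each index $j$ and each sign, define

$$p_i^{j,\pm}=p_i\pm\frac\delta\Lambda P_j(e_i'-p_i),\qquad i\ge0 .$$

The second run moves by $V_iz_i'/d$, where $z_i'$ is a function of $(e_0',\xi',V_0,\dots,V_i)$. These $2J$ sequences are therefore reference paths for the first run, with auxiliary randomness $(U,e_0',\xi')$.

On the event in (12), there are $j$ and a sign with $\pm\langle P_jy_t,P_jy_t'\rangle\ge\delta$. Since $\|P_jy_t'\|^2\le\Lambda$,

$$\|P_j(e_t-p_t^{j,\pm})\|^2=\Big\|P_jy_t\mp\frac\delta\Lambda P_jy_t'\Big\|^2\le R_{t,j}-\frac{\delta^2}\Lambda .$$

The other components are unchanged. By Lemma 5(a), the new reference path has $\Gamma_t\le\ell$. Since $\ell$ is safe, (12) implies

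$$\Pr(\mathcal B)^2\le2Jn^2e^{-cd}.$$

*Step 3: counting memory states.* Lemma 5(b) and a union bound over $t$ and $\mu$ give

$$\Pr\Big(\min_{t\le T}\Gamma_t\le\ell+\eta\Big)\le e^{-c_0d}+T\,2^M\sqrt{2J}\,n\,e^{-cd/2}.$$

This is exponentially small because $M\le cd/4$. Thus $\ell+\eta$ is safe.

*Step 4: conclusion.* The increment $\eta$ does not depend on $\ell$ or $c$. After finitely many steps, we reach a safe level above $\mathcal V-5\eta\ge\mathcal V-\varepsilon$.

For the zero reference path, Lemma 2(a) gives $\Gamma_t\le F(w_t)+\varepsilon\tau$. Hence $\min_{t\le T}F(w_t)>\mathcal V-\varepsilon(1+\tau)$ except with exponentially small probability. Rescaling $\varepsilon$ completes the proof. □

## E PROOFS OF THE CONSEQUENCES

### E.1 Proof of Corollary 1

The best multiple of $\bar Y$ for predicting $s$ is $k\bar Y$, where $k=Q/(Q+\varsigma^2)$. Hence $\mathcal N(Q)\le Q+\varsigma^2$, with equality exactly when $\mathbb E[s\mid Y]=k\bar Y$. If $\sigma_i$ is constant, joint Gaussianity gives equality, and $\mathcal N(Q)\psi_Q(Y)=\bar Y$.

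Conversely, suppose equality holds for some $Q$. Let $\chi(v)=\mathbb Ee^{i\langle v,\bar Y\rangle}$. Computing $\mathbb E[se^{i\langle v,\bar Y\rangle}]$ in two ways gives $k\nabla\chi(v)=-Qv\chi(v)$, so $\bar Y$ is Gaussian.

Given the scales, $\bar Y$ is Gaussian with coordinate variance $Q+m^{-2}\sum_i\sigma_i^2$. Comparing fourth moments shows that this variance is constant. Thus $\sigma_i$ is constant.

For nonconstant scales, the gap $Q+\varsigma^2-\mathcal N(Q)$ is therefore bounded below on compact sets. A small positive constant step lowers the loss, so $\mathcal V_{\rm avg}<\mathcal L(\nu)$. Together with (3), this shows that near-optimal averaging schedules satisfy $c\le\int a^2\le C$ and have trajectories in a fixed box.

Run such a schedule in both systems. The averaging solution minus the solution of (2) starts at zero and satisfies (4) with an additional forcing of at least $ca^2$. Every coordinate of this difference is therefore bounded below at time $\tau$, uniformly over these schedules. Hence $\mathcal V<\mathcal V_{\rm avg}$. □

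### E.2 Proof of Corollary 2

The maximizing $\omega$ is interior, so $S=\omega S'$ there. Define

$$\pi_j=\frac{\nu_j\lambda_j^2}{(\lambda_j-\omega)^2S'} .$$

Then $\sum_j\pi_j=1$ and $\sum_j\pi_j\lambda_j=\omega+S/S'=2\omega$. By Cauchy–Schwarz,

$$Q(\rho)\sum_j\frac{\pi_j\nu_j}{\rho_j}\ge\Big(\sum_j\lambda_j\sqrt{\pi_j\nu_j}\Big)^2=\frac{S^2}{S'}=\omega S .$$

Since $\mathcal N(Q)\ge Q$, every solution of (2) satisfies

$$\frac d{du}\sum_j\pi_j\log\rho_j\ge-4\omega a+\omega Sa^2\ge-\gamma .$$

The weighted arithmetic–geometric mean inequality gives the lower bound.

For the upper bound, take $a=2/S$ and $L=\sum_j\lambda_j^2\rho_j/(\lambda_j-\omega)$. Under averaging,

$$\dot L=-2a(Q+\omega L)+a^2S(Q+\varsigma^2)=-\gamma L+4\varsigma^2/S .$$

The claim follows because $L$ and $\mathcal L$ are comparable. □

### E.3 Proof of Proposition 1

For the first $\lfloor T/2\rfloor$ rounds, take $z_t=0$ and store a rounded version $\widetilde Y_t$ of $\bar Y_t$. The fourth moment of $\bar Y_t$ is bounded uniformly in $d$. A fixed finite codebook therefore achieves $\mathbb E|\widetilde Y_t-s_t|^2\le4r\varsigma^2$, and the total storage is $O(d)$ bits.

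Let $g=\nabla F(w_0)$. From the stored values and the subspaces, compute

$$\hat g_0=0,\qquad \hat g_{t+1}=\hat g_t+V_t(\widetilde Y_t-V_t^\top\hat g_t)/d .$$

The matrix $V_tV_t^\top/d$ is a uniformly random orthogonal projection of rank $r$. Hence

$$\mathbb E\|\hat g_{t+1}-g\|^2\le(1-r/d)\,\mathbb E\|\hat g_t-g\|^2+4r\varsigma^2/d .$$

With $\hat g$ the last estimate, the point $\hat w=w_0-H^{-1}\hat g$ satisfies $\mathbb E\|\hat w-w^\star\|^2\le C(e^{-\tau/2}+\varsigma^2)$.

In the remaining rounds, take $z_t=V_t^\top(\hat w-w_t)$. This step is computable from the same stored values and the subspaces. Each round multiplies $\mathbb E\|w_t-\hat w\|^2$ by $1-r/d$, and the stated bound follows. □
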